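# THE COPY COST OF ACCURATE QUANTUM STATE COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given two known quantum states, how many copies of an unknown state are needed to choose the closer one? In trace distance, a two-outcome measurement gives a factor-3 approximation at a cost independent of the dimension $d$. We show that every fixed factor $c\in[1,3)$ costs nearly as much as full tomography. Suppose the evaluator measures at most $t$ copies at a time, adaptively, and keeps only classical information between measurements. For large $d$, every $t$, and additive error $\varepsilon$ below a constant depending on $c$, the cost is
$$\frac{d^3}{\varepsilon^2\min\{\sqrt t,\,d\}}$$
up to a factor polylogarithmic in $d/\varepsilon$. The lower bound holds even when the target commutes with both candidates. For large $d$ and small $\varepsilon$, the same proof gives this cost for estimating a spectrum or the trace distance to a known state. We join two random states by a path that keeps their low moments fixed. Along the path, the acceptance probability of a protocol is controlled by one matrix of high-order derivatives, which we bound for all adaptive protocols.

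## 1 INTRODUCTION

A laboratory has two theoretical descriptions of the state that its device prepares. Neither is likely to be exact. Which one should it keep? Trace distance is the natural criterion, since it is the largest error a description makes in predicting the probability of a measurement event. The laboratory wants a candidate whose distance is at most $c$ times the smaller of the two distances, plus a small additive error.

For $c=3$, this choice is cheap. It suffices to measure each copy with the projector that best separates the candidates. The rule is the quantum form of classical minimum-distance selection (Yatracos, 1985; Bădescu & O'Donnell, 2021). Its cost does not depend on the dimension, and it needs no joint measurements.

What does factor 2.9 cost? One option is to reconstruct the whole state. At fixed precision, this takes about $d^2$ copies with unrestricted measurements (O'Donnell & Wright, 2016; Haah et al., 2017) and about $d^3$ copies measured one at a time (Chen et al., 2023). Other one-bit decisions are much cheaper. Testing equality with a known state takes about $d$ and $d^{3/2}$ copies in the two settings (Bădescu et al., 2019; Chen et al., 2022).

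The classical version of the question has been answered. Bousquet et al. (2019) and Aamand et al. (2026) established the barrier at factor 3, and Aiyer et al. (2026) asked for the cost of crossing it. Anonymous (2026) proved that this cost is $\Theta(N/\log N)$ on $N$ outcomes, at small fixed additive error. Applied to diagonal states, that result gives a quantum lower bound of $d/\log d$. It leaves the exponent of $d$ open in every measurement model.

We determine the exponent for measurements on any number $t$ of copies at a time. For every fixed $c<3$ and small additive error, comparison costs as much as tomography up to logarithmic factors. With single-copy measurements, lowering the factor from 3 to 2.9 raises the cost from a constant to $d^{3-o(1)}$.

The main difficulty is that the evaluator may hold far more than $d^2$ copies. Those copies determine the state, so the two hypotheses are almost perfectly distinguishable as quantum states. The proof must use the restriction on measurements. It must also allow each measurement to depend on everything learned so far.

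Our argument avoids following the evaluator's posterior. We move continuously between two priors while holding $L$ moments fixed. Gaussian integration by parts cancels the first $L$ terms in the change of the acceptance probability. The remainder is a derivative of order $L+1$ whose indices are contracted as in a matrix product. This contraction lets us use operator norms and matrix martingale inequalities, which tolerate adaptivity. Sections 3–5 give the argument, and the appendices prove its two supporting results.

**Connections to prior work.** Our candidates and the pattern of spikes come from Bousquet et al. (2019). From Anonymous (2026) we take the idea of matching moments through large weights of small total mass, controlled by Markov's polynomial inequality. That paper uses independent random weights. We need a deterministic path with exactly constant power sums.

For unrestricted measurements, moment matching has given near-quadratic lower bounds for spectrum estimation (Fanizza et al., 2026) and fidelity estimation (Lee & Jo, 2026). For single-copy spectrum estimation at fixed precision, Pelecanos et al. (2025c) improve on tomography by a polylogarithmic factor. Corollary 2 shows that no polynomial improvement is possible. We are not aware of an earlier lower bound above $d^2$ for these tasks at fixed precision.

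Chen et al. (2024) found the factor $\sqrt t$ for tomography at high precision, and Pelecanos et al. (2025b) attained it for all precisions. Wadhwa & Chen (2026) study equality testing in the same model. Our bound on the first-order term uses the mechanism of Chen et al. (2024): a typical Young diagram with $t$ boxes has width about $\sqrt t$. Comparison requires bounds at all orders up to $L+1$. At second order we use the unbiased measurement of Pelecanos et al. (2025a) as an analytical device. We combine it with conditioning on measured subsystems, as in de Finetti arguments (Brandão & Harrow, 2013).

## 2 STATE COMPARISON AND THE MAIN RESULT

Write $\mathrm{TD}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The evaluator knows two states $\sigma_0,\sigma_1$ on $\mathbb C^d$ and receives $n$ copies of an unknown state $\rho$.

A *$t$-copy protocol* proceeds in rounds. In each round it takes at most $t$ fresh copies, applies an arbitrary measurement (POVM) to them, records the outcome, and discards the copies. Its choices may depend on earlier outcomes and on internal randomness. The case $t=\infty$ allows any measurement.

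Let $\mathsf C_{d,t}(c,\varepsilon)$ be the least $n$ for which such a protocol outputs an index $\hat\imath$ satisfying
$$\mathbb P\Big\{\mathrm{TD}(\rho,\sigma_{\hat\imath})\le c\min_{i\in\{0,1\}}\mathrm{TD}(\rho,\sigma_i)+\varepsilon\Big\}\ge\frac23\tag{1}$$
for all $\rho,\sigma_0,\sigma_1$. Throughout, $\|\cdot\|$ is the operator norm, and $C$ denotes absolute constants that may change between occurrences.

**Theorem 1** (The copy cost of accurate comparison). *Fix $c\in[1,3)$ and put $\varepsilon_c=(3-c)^2/40000$. There are $\kappa_c>0$ and $d_c$ such that, for all $d\ge d_c$, $\varepsilon\in(0,\varepsilon_c]$, and $t\in\{1,2,\dots,\infty\}$,*
$$\frac{\kappa_c}{\log^{36}(d/\varepsilon)}\cdot\frac{d^3}{\varepsilon^2\min\{\sqrt t,d\}}\ \le\ \mathsf C_{d,t}(c,\varepsilon)\ \le\ C\,\frac{d^3}{\varepsilon^2\min\{\sqrt t,d\}}.\tag{2}$$
*The lower bound holds for commuting candidates with two distinct nonzero eigenvalues and for targets that commute with both. At factor 3, $\mathsf C_{d,1}(3,\varepsilon)=O(\varepsilon^{-2})$ uniformly in $d$.*

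**Corollary 2** (Distances and spectra). *For all sufficiently large $d$, all $\varepsilon\in(0,1/20000]$, and all $t$, the bounds in (2) hold with absolute constants for each of the following tasks, at success probability $2/3$:*

1. *estimating the trace distance from $\rho$ to a given state within $\varepsilon$;*
2. *estimating the sorted spectrum of $\rho$ within total variation distance $\varepsilon$.*

Table 1: Copy complexity for fixed $c<3$ and small fixed $\varepsilon$. Tildes hide powers of $\log d$.

| Task | Copies | Source |
|---|---|---|
| Factor 3 | $O(1)$ | Section 2.1 |
| Factor $c$, all states diagonal in a known basis | $\Theta(d/\log d)$ | Anonymous (2026) |
| Factor $c$, unrestricted measurements | $\widetilde\Theta(d^2)$ | Theorem 1 |
| Factor $c$, $t\le d^2$ copies at a time | $\widetilde\Theta(d^3/\sqrt t)$ | Theorem 1 |
| Factor $c$, one copy at a time | $\widetilde\Theta(d^3)$ | Theorem 1 |

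### 2.1 How one projector gives factor three

Measure each copy with the projector onto the positive eigenspace of $\sigma_0-\sigma_1$. Let $p,p_0,p_1$ be its probabilities under $\rho,\sigma_0,\sigma_1$, and let $\hat p$ be its observed frequency. Choose the candidate $j$ whose $p_j$ is nearer to $\hat p$. If $i$ is the other candidate, then
$$\mathrm{TD}(\sigma_0,\sigma_1)=p_0-p_1\le2|\hat p-p_i|\le2\,\mathrm{TD}(\rho,\sigma_i)+2|\hat p-p|.$$
Thus $\mathrm{TD}(\rho,\sigma_j)\le3\,\mathrm{TD}(\rho,\sigma_i)+2|\hat p-p|$, and $O(\varepsilon^{-2})$ copies give (1) with $c=3$.

### 2.2 The upper bound from tomography

Pelecanos et al. (2025b) give a $t$-copy protocol that estimates any state within trace distance $\varepsilon/2$, with probability at least $2/3$, using
$$O\big(\max\{d^3/(\sqrt t\,\varepsilon^2),\ d^2/\varepsilon^2\}\big)$$
copies. Choosing the candidate nearer to this estimate satisfies (1) with $c=1$.

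The same estimate solves both tasks in Corollary 2. For spectra this follows from Mirsky's inequality: the $\ell_1$ distance between the sorted spectra of two Hermitian matrices is at most the trace norm of their difference.

## 3 A CONSTRUCTION WITH OPPOSITE RANKINGS

Put $D=\lfloor d/2\rfloor$ and work on $\mathbb C^D\oplus\mathbb C^D$, leaving one dimension unused when $d$ is odd. Set
$$\delta=\frac{3-c}{100},\qquad h=\frac{\varepsilon}{25\delta^2}\le\frac1{100},\qquad\beta=\delta h.$$
The candidates are
$$\sigma_0=\frac{(1-\beta)I\oplus(1+\beta)I}{2D},\qquad\sigma_1=\frac{(1+\beta)I\oplus(1-\beta)I}{2D}.$$

Each target will give mass exactly $1/2$ to each block, so the measurement of Section 2.1 reveals nothing. Inside a block, we add about $\delta D$ spikes of size $\pm h$ in random directions and subtract their average. Most directions then sit at level $1\mp\beta$ and favor one candidate. All asymptotic statements below refer to $D\to\infty$ with $c$ fixed, uniformly in $\varepsilon$ and $t$.

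### 3.1 Reversing the spikes at constant moments

Changing the sign of the spikes changes their power sums. A small set of positive weights can absorb this change.

**Lemma 3** (A path with constant power sums). *Let $L\ge2$ and $K\ge1$ be integers. Suppose $a\ge4L^2$ and $a^2\ge8KL^4$. There are smooth functions $v_1,\dots,v_L:[-1,1]\to(0,a)$ such that*

1. *$\sum_iv_i(s)=La/2$;*
2. *$Ks^k+\sum_iv_i(s)^k$ is independent of $s$ for $2\le k\le L$;*
3. *$\sum_i\int_{-1}^1|v_i'(s)|\,ds\le La$.*

Appendix A gives the proof. Apply the lemma with
$$L=\lceil4\log_2D\rceil,\qquad a=16L^5/\delta,\qquad K=\lceil La/\delta\rceil,\qquad R=ha.$$
Form a list $(w_j(s))$ from $\lfloor\delta D/K\rfloor$ identical groups. Each group contains $K$ *seed weights* equal to $hs$ and the $L$ *correction weights* $hv_i(s)$.

The list has at most $D$ entries, all in $[-h,R]$. For large $D$, the number of seeds lies in $[(1-\delta)\delta D,\delta D]$. The corrections sum to at most $\delta\beta D/2$. Moreover,
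$$\sum_jw_j'(s)\,w_j(s)^{k-1}=0\quad(2\le k\le L),\qquad\sum_j\int_{-1}^1|w_j'(s)|\,ds\le hD.\tag{3}$$

### 3.2 From weights to states

For a $D\times D$ matrix $Y$, write $Y^\circ=Y-(\operatorname{tr}Y)I/D$. Let $g_j,\tilde g_j\in\mathbb C^D$ be independent standard complex Gaussian vectors, with $\mathbb Eg_jg_j^*=I$. Define
$$\Gamma(s)=\sum_jw_j(s)g_jg_j^*,\qquad\tilde\Gamma(s)=\sum_jw_j(s)\tilde g_j\tilde g_j^*,$$
$$\rho(s,\tilde s)=\frac1{2D}\Big[\Big(I+\frac{\Gamma(s)^\circ}{D}\Big)\oplus\Big(I+\frac{\tilde\Gamma(\tilde s)^\circ}{D}\Big)\Big].\tag{4}$$
This matrix has trace one and commutes with both candidates.

To ensure positivity, let $G,\tilde G$ be the matrices with columns $g_j,\tilde g_j$, and put
$$\chi=\min\Big\{1,\ \Big(5-\frac{\max\{\|G\|,\|\tilde G\|\}}{\sqrt D}\Big)_+\Big\}.$$
This cutoff is $D^{-1/2}$-Lipschitz. A real standard Gaussian matrix with at most $D$ rows and columns has norm above $2\sqrt D+u$ with probability at most $e^{-u^2/2}$. Applying this to real and imaginary parts gives $\mathbb P\{\chi<1\}=e^{-\Omega(D)}$.

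On the support of $\chi$, we have $\Gamma(s)\succeq-25hD\,I$. Since $\sum_j|w_j|\le2\beta D$, we also have $\operatorname{tr}\Gamma(s)\le50\beta D^2$. Therefore $\Gamma(s)^\circ/D\succeq-26hI$, and
$$\rho(s,\tilde s)\succeq\frac{I}{4D}.\tag{5}$$
Our prior draws the vectors from their Gaussian law reweighted by $\chi/\mathbb E\chi$. World $+$ uses the target $\rho(1,-1)$, and world $-$ uses $\rho(-1,1)$.

### 3.3 The ranking at the ends of the path

**Lemma 4** (Opposite rankings). *With prior probability $1-o(1)$, the target in world $+$ satisfies*
$$\mathrm{TD}(\rho,\sigma_0)\le\tfrac\beta2(1+6\delta),\qquad\mathrm{TD}(\rho,\sigma_1)\ge\tfrac\beta2(3-10\delta).\tag{6}$$
*On this event only $\sigma_0$ meets the inequality in (1). In world $-$ the candidates exchange roles.*

*Proof.* With probability $1-o(1)$, every vector has squared norm in $[(1-\delta)D,(1+\delta)D]$. In the first block, let $H=D^{-1}\sum_{\text{seeds}}g_jg_j^*$. Then $H\succeq0$, its rank is at most $\delta D$, and $|\operatorname{tr}H-\delta D|\le2\delta^2D$. For $s=\pm1$,
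$$\Gamma(s)^\circ/D=s(hH-\beta I)+Z,\qquad\|Z\|_1\le4\delta\beta D.\tag{7}$$
Indeed, replacing $h\operatorname{tr}H/D$ by $\beta$ contributes at most $2\delta\beta D$, and so do the corrections.

It follows that $\|shH+Z\|_1\le\beta D(1+6\delta)$. Next, test $hH-2\beta I$ against the operator equal to $1$ on the range of $H$ and $-1$ on its kernel. This gives
$$\|s(hH-2\beta I)+Z\|_1\ge h\operatorname{tr}H+2\beta(1-2\delta)D-4\delta\beta D\ge\beta D(3-10\delta).$$
The same bounds hold in the second block, and adding them proves (6). Finally,
$$\mathrm{TD}(\rho,\sigma_1)-c\,\mathrm{TD}(\rho,\sigma_0)\ge\tfrac\beta2(3-c-28\delta)=\tfrac{36}{25}\varepsilon>\varepsilon.\qquad\square$$

## 4 WHAT LIMITED MEASUREMENTS CAN DETECT

Let $\mathbb M$ be the space of complex $D\times D$ matrices. Identify $k$-linear forms on $\mathbb M$ with tensors through the pairing
$$\langle A_1\otimes\dots\otimes A_k,\ Y_1\otimes\dots\otimes Y_k\rangle=\prod_i\operatorname{tr}(A_iY_i).$$
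Define the linear map $\operatorname{mult}(A_1\otimes\dots\otimes A_k)=A_1\cdots A_k$. For a polynomial $F$ on $\mathbb M$, its *chained derivative* is the matrix
$$\partial^kF=\operatorname{mult}(\nabla^kF),$$
where $\nabla^kF$ is the symmetric tensor of $k$th derivatives. Writing $\nabla_Y$ for a directional derivative, we have
$$(\partial^{k+1}F)_{\nu\mu}=\sum_\alpha\nabla_{e_\alpha e_\nu^*}(\partial^kF)_{\alpha\mu}.\tag{8}$$

A protocol with a binary output accepts $\rho$ with probability $\operatorname{tr}(E\rho^{\otimes n})$, for some $0\preceq E\preceq I$. The next result is the only place where we use the restriction on measurements.

**Proposition 5** (Chained derivatives of a protocol). *Let $E$ be the acceptance operator of a $t$-copy protocol on $n\ge1$ copies in dimension $D\ge2$. Put*
$$\varphi(Y)=\operatorname{tr}\Big[E\Big(\frac ID+\frac{Y^\circ}{D^2}\Big)^{\otimes n}\Big],\qquad x=\frac{n\min\{\sqrt t,D\}}{D^3},\qquad y=\max\{x^{1/2},x^{1/4}\}.$$
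*For every $k\ge1$ and $\ell\ge\max\{k,\log(4nD)\}$,*
$$\|\partial^k\varphi(0)\|\le D\,(C\ell^4y)^k.\tag{9}$$

Appendices B and C give the proof. Here is the source of the scale, ignoring logarithms. Suppose $t\le D^2$ and the protocol measures $m=n/t$ batches. Each of the $k$ derivatives falls on one copy and carries a factor $1/D$. We group the derivatives by batch.

A batch with one derivative contributes a matrix of conditional mean zero and conditional variance about $t^{3/2}/D$. The sum over batches has norm about $(mt^{3/2}/D)^{1/2}=D\sqrt x$.

A batch with $j\ge3$ derivatives contributes a tensor of norm about $t^{j/2}$. The triangle inequality then suffices, because $mt^{j/2}\le(Dx^{1/3})^j$.

Batches with exactly two derivatives need a separate idea. We split their two-copy correlation into an average of products and a remainder. The products can be summed without cancellation, and the remainder is small enough for a martingale bound.

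## 5 FROM CONSTANT MOMENTS TO THE COPY LOWER BOUND

Fix a $t$-copy protocol on $n\ge1$ copies with acceptance polynomial $f$, and define
$$\Psi(s,\tilde s)=\mathbb E\big[\chi\,f(\rho(s,\tilde s))\big],$$
where the expectation is Gaussian. Up to a factor $1+o(1)$, this is its acceptance probability under the prior. We show that $\Psi$ is nearly constant when
$$n\le\frac{\kappa\,d^3}{\varepsilon^2\min\{\sqrt t,d\}\log^{36}(d/\varepsilon)}\tag{10}$$
and $\kappa$ is small enough in terms of $c$.

### 5.1 The derivative bound holds along the whole path

Fix the second block, and regard $f(\rho)$ in (4) as a polynomial $F(\Gamma)$. At a point in the support of $\chi$, inequality (5) lets us write
$$\rho=\tfrac14\big(I/D\oplus0\big)+\tfrac34\omega$$
for a state $\omega$. Apply the channel $\xi\mapsto\frac14(\xi\oplus0)+\frac34(\operatorname{tr}\xi)\,\omega$ to each input copy and then run the protocol. The result is a $t$-copy protocol on $\mathbb C^D$. Its polynomial $\varphi$ from Proposition 5 satisfies $F(\Gamma+Y)=\varphi(2Y)$.

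Take $\ell=10\log(d/\varepsilon)$ and $\theta=2C\ell^4y$, with $C$ from (9). On the support of $\chi$,
$$\|\partial^kF(\Gamma)\|\le D\theta^k\qquad(1\le k\le L+1).\tag{11}$$
For $\kappa\le1/27$, the budget (10) gives $y\le(27\kappa)^{1/4}/(\varepsilon\log^9(d/\varepsilon))$. Also $R=O_c(\varepsilon\log^5d)$. We can therefore choose $\kappa=\kappa_c$ so that
$$R\theta\le\tfrac12.\tag{12}$$

### 5.2 Integration by parts removes the matched moments

Differentiating in $s$ gives
$$\frac{\partial\Psi}{\partial s}=\sum_jw_j'\ \mathbb E\big[\chi\,g_j^*(\partial^1F)g_j\big].$$
A standard complex Gaussian vector satisfies $\mathbb E[\bar g_\alpha\psi]=\mathbb E[\partial\psi/\partial g_\alpha]$, where the derivative is the Wirtinger derivative. This identity holds for compactly supported Lipschitz functions $\psi$. Since $\partial\Gamma/\partial g_{j,\alpha}=w_je_\alpha g_j^*$, equation (8) yields
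$$\mathbb E\big[\chi\,g_j^*(\partial^kF)g_j\big]=\mathbb E\big[\chi\operatorname{tr}\partial^kF\big]+w_j\,\mathbb E\big[\chi\,g_j^*(\partial^{k+1}F)g_j\big]+b_{j,k},\tag{13}$$
where
$$b_{j,k}=\mathbb E\sum_\alpha\frac{\partial\chi}{\partial g_{j,\alpha}}\big((\partial^kF)g_j\big)_\alpha.$$
The gradient of $\chi$ vanishes almost everywhere outside $\{0<\chi<1\}$. On that event it has norm at most $D^{-1/2}$, while $\|g_j\|\le5\sqrt D$. Hence $|b_{j,k}|\le5D\theta^ke^{-\Omega(D)}$.

Iterating (13) gives
$$\frac{\partial\Psi}{\partial s}=\sum_{k=1}^L\Big(\sum_jw_j'w_j^{k-1}\Big)\mathbb E[\chi\operatorname{tr}\partial^kF]+\sum_jw_j'w_j^L\,\mathbb E\big[\chi\,g_j^*(\partial^{L+1}F)g_j\big]+\sum_j\sum_{k=1}^Lw_j'w_j^{k-1}b_{j,k}.$$
The first sum is zero. Its terms with $k\ge2$ vanish by (3), and $\operatorname{tr}\partial^1F=0$ because $F$ depends only on $\Gamma^\circ$. By (11) and (12),
$$\Big|\frac{\partial\Psi}{\partial s}\Big|\le\frac{\sum_j|w_j'|}{R}\Big(D^22^{-L}+5De^{-\Omega(D)}\Big).$$
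Now integrate using (3), $h\le R$, and $2^{-L}\le D^{-4}$. The same argument applies to $\tilde s$. We obtain
$$\max_{[-1,1]^2}\Psi-\min_{[-1,1]^2}\Psi=O(1/D).\tag{14}$$

### 5.3 Returning to comparison and estimation

*Proof of Theorem 1.* Let a selector accept when it chooses $\sigma_0$. If it satisfies (1), Lemma 4 gives
$$\Psi(1,-1)\ge\tfrac23-o(1),\qquad\Psi(-1,1)\le\tfrac13+o(1).$$
Under (10), this contradicts (14) for large $d$. Section 2 supplies the upper bounds. $\square$

*Proof of Corollary 2.* Use the construction with $c=1$ and additive error $2\varepsilon$. Then $\delta=1/50$ and $\beta=4\varepsilon$. Restrict attention to the event in the proof of Lemma 4.

By (6), the distances to $\sigma_0$ in the two worlds differ by at least $\beta(1-8\delta)>2\varepsilon$. An estimate within $\varepsilon$ would identify the world, contradicting (14).

For spectra, compare $\rho(1,1)$ with $\rho(-1,-1)$. By (7), for $s=\pm1$ the state $\rho(s,s)$ is within $4\delta\beta$ in trace norm of a matrix with eigenvalue $(1-s\beta)/(2D)$ of multiplicity at least $2(1-\delta)D$. The sorted spectra of any two such matrices with opposite signs differ by $\beta/D$ in at least $2(1-2\delta)D$ positions.

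By Mirsky's inequality, the two sets of target spectra are separated in total variation by at least $\beta(1-6\delta)>2\varepsilon$. An estimate within $\varepsilon$ again contradicts (14). $\square$

## 6 CONCLUSION AND IMPLICATIONS FOR STATE COMPARISON

The laboratory in the introduction has two options in the worst case. It can accept factor 3 and repeat one binary measurement. Or it can ask for a fixed smaller factor at small additive error, and then spend nearly enough copies to reconstruct the state. This remains true for every limit on the size of its joint measurements.

The hard target commutes with both candidates. If the evaluator were told their common eigenbasis, it would face a classical problem with cost $O(d/\log d)$ at fixed precision. The additional cost comes entirely from not knowing the basis inside each block.

We have not determined the logarithmic factor, and the exponent 36 is an artifact of the proof. Our model also discards all quantum information between rounds. Protocols with a small persistent quantum memory are covered only by the bound for $t=\infty$. A version of Proposition 5 for such protocols would extend the result, since the rest of the proof needs only that the class of protocols is closed under applying a fixed channel to each copy.

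## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## A DETAILS OF THE WEIGHT PATH

*Proof of Lemma 3.* Let $p$ be the Chebyshev polynomial of degree $L$, rescaled to $[0,a]$. It is bounded by one there and takes the values $\pm1$ alternately at $L+1$ points. Expand
$$\exp\Big(K\sum_{k\ge2}\frac{z^k}{k}\Big)=1+\sum_{j\ge2}c_jz^j,\qquad c_j\ge0.$$
Let $p_s(x)$ be the polynomial part of the Laurent series $p(x)\big(1+\sum_jc_js^jx^{-j}\big)$.

*Location of the roots.* Put $z=2L^2/a\le1/2$. By Taylor's theorem, the polynomial part of $p(x)x^{-j}$ is bounded on $[0,a]$ by $\sup_{[0,a]}|p^{(j)}|/j!$. Markov's inequality, applied $j$ times, bounds this by $z^j$. Since $Kz^2\le1/2$,
$$\sup_{[0,a]}|p_s-p|\le\sum_jc_jz^j\le e^{Kz^2}-1<1.$$
Thus $p_s$ alternates in sign at the same $L+1$ points. It has $L$ simple roots $v_1(s)<\dots<v_L(s)$ in $(0,a)$, which depend smoothly on $s$.

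*Power sums.* Taking the polynomial part changes the Laurent series by a factor $1+O(x^{-L-1})$ at infinity. Taking logarithms and comparing coefficients of $x^{-k}$ gives
$$\sum_iv_i(s)=\sum_iv_i(0),\qquad\sum_iv_i(s)^k=\sum_iv_i(0)^k-Ks^k\quad(2\le k\le L).$$
The roots of $p$ are symmetric about $a/2$. This proves the first two claims.

*Length.* For fixed $x$, the function $s\mapsto p_s(x)$ is a polynomial of degree at most $L$. It is nonzero whenever $p(x)\ne0$. Hence, for almost every $x$, at most $L$ pairs $(i,s)$ satisfy $v_i(s)=x$. The integral of this count over $x\in(0,a)$ equals $\sum_i\int|v_i'|$, which proves the last claim. $\square$

## B CORRELATIONS WITHIN ONE BATCH

Write $\tau$ for the normalized trace. Label the copies by positive integers, and add an auxiliary register $\mathbb C^D$ labeled $0$. For a set $U$ of copies, define
$$X_U=\sum_{i\in U}\mathrm{SWAP}_{0i},\qquad J_U=X_U-\frac{|U|}{D}I.$$
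For $Y\in\mathbb M$, let $Y^{(i)}$ act as $Y$ on register $i$, and put $Y_U=\sum_{i\in U}Y^{(i)}$. Then $\operatorname{tr}_0(Y^{(0)}J_U)=(Y^\circ)_U$.

### B.1 Sums of swaps and the typical subspace

We use three standard facts about the Jucys–Murphy elements $M_j=\sum_{i<j}\mathrm{SWAP}_{ij}$ (Jucys, 1974; Okounkov & Vershik, 1996). First, they commute. Second, on the isotypic component of the symmetric group with Young diagram $\lambda$, their joint eigenvalues are the content sequences of the standard tableaux of shape $\lambda$. Here the content of a box is its column minus its row. Third,
$$\prod_{j=1}^q(r+M_j)=\sum_{\pi\in S_q}r^{\mathrm{cyc}(\pi)}\pi,\tag{15}$$
where $\mathrm{cyc}(\pi)$ is the number of cycles of $\pi$.

For a batch of $t\le2D^2$ copies and a parameter $\ell\ge1$, put
$$r=\lceil10\ell\sqrt t\,\rceil.$$
For $U\subseteq[t]$, let $\Pi_U$ project onto the isotypic components, for permutations of $U$, whose diagrams have at most $r$ rows and $r$ columns. Write $\Pi=\Pi_{[t]}$.

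**Lemma 6** (Sums of swaps). *For every finite $U$ and real $s$,*
$$\tau(e^{sJ_U})\le e^{s^2|U|/2}.\tag{16}$$
*For $U\subseteq[t]$, we also have $\Pi\preceq\Pi_U$, $\|X_U\Pi_U\|\le r$, and $\tau(I-\Pi)\le2te^{-32\ell^2}$.*

*Proof.* The normalized partial trace of $e^{sJ_{\{i\}}}$ over copy $i$ is
$$e^{-s/D}\big(\cosh s+D^{-1}\sinh s\big)I.$$
Hoeffding's lemma bounds this scalar by $e^{s^2/2}$. Removing copies one at a time with the Golden–Thompson inequality proves (16).

The projector $\Pi_{[q]}$ is the joint spectral projector for $|M_1|,\dots,|M_q|<r$. Since $\Pi$ is invariant under relabeling, $\Pi\preceq\Pi_U$. The operator $X_U$ is the next Jucys–Murphy element when register $0$ is appended to $U$. A box added to a diagram inside an $r\times r$ square has content in $[-r,r]$, so $\|X_U\Pi_U\|\le r$.

Finally, $r-t/D\ge8\ell\sqrt t$. Apply (16) with copy $j$ as the auxiliary register. The spectral projector for $|M_j|\ge r$ then has normalized trace at most $2e^{-32\ell^2}$. Sum over $j\le t$. $\square$

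Suppose a state $\omega$ on $U\subseteq[t]$ is supported on $\Pi_U$, and put $B=\operatorname{tr}_U(\omega J_U)$. The matrix $B+(|U|/D)I$ is the sum of its one-copy marginals. It is therefore positive semidefinite, and its norm is at most $r$ by Lemma 6. The eigenvalues of $B$ lie in $[-t/D,r]$, which gives
$$\|B\|\le r,\qquad B^2\preceq r\Big(B+\frac{2t}{D}I\Big).\tag{17}$$

### B.2 A norm for interleaved products

The Haagerup norm $\|T\|_{\mathrm h}$ of $T\in\mathbb M^{\otimes k}$ is the infimum of $\prod_j\|V_j\|$ over factorizations
$$T=\sum_{\alpha_1,\dots,\alpha_{k-1}}V_1[\alpha_1]\otimes V_2[\alpha_1,\alpha_2]\otimes\dots\otimes V_k[\alpha_{k-1}].$$
Each $V_j$ is a block matrix with blocks in $\mathbb M$. The first is a row, and the last is a column. This defines a norm (Paulsen, 2002, Chapter 17), equal to the operator norm when $k=1$. We use three consequences of the definition.

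**(H1)** Partition the positions $1,\dots,k$ into sets, and place a tensor $T^{(j)}$ on the $j$th set, in increasing order. Applying $\operatorname{mult}$ to the resulting tensor gives a matrix of norm at most $\prod_j\|T^{(j)}\|_{\mathrm h}$.

To see this, give each factorization its own auxiliary spaces. Extend each factor by the identity on the auxiliary spaces of the other tensors. The required matrix is the product of these extended factors in order of position, and extension preserves their norms.

**(H2)** For bounded random Hermitian matrices $A_i,B_i$,
$$\Big\|\sum_i\mathbb E[A_i\otimes B_i]\Big\|_{\mathrm h}\le\Big\|\sum_i\mathbb EA_i^2\Big\|^{1/2}\Big\|\sum_i\mathbb EB_i^2\Big\|^{1/2}.$$
For finitely supported laws, this is a factorization into a row and a column. The general case follows by approximation.

**(H3)** Fix a Hilbert–Schmidt orthonormal basis $(Y_\alpha)$ of the traceless Hermitian matrices. If $Q=\sum_\alpha Y_\alpha\otimes Q_\alpha$, let $\operatorname{col}Q$ be the column with blocks $Q_\alpha$. Then
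$$\|Q\|_{\mathrm h}\le\sqrt D\,\|\operatorname{col}Q\|,$$
because $\sum_\alpha Y_\alpha^2=(D-1/D)I$.

### B.3 Splitting the two-copy correlation

For a state $\omega$ on $t$ copies, let $T_k(\omega)\in\mathbb M^{\otimes k}$ represent the form
$$(Y_1,\dots,Y_k)\longmapsto\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\operatorname{tr}\Big[\omega\prod_{j=1}^k(Y_j^\circ)^{(i_j)}\Big].$$
This tensor vanishes for $k>t$. In particular, $T_1(\omega)=\operatorname{tr}_{[t]}(\omega J_{[t]})$.

**Lemma 7** (Correlations in a typical batch). *Let $\omega$ be permutation invariant and supported on $\Pi$.*

1. *For every $k$, $\|T_k(\omega)\|_{\mathrm h}\le(4kr)^k$.*
2. *Suppose $t\ge2$. Put $q=\lfloor t/2\rfloor$ and $\gamma=t(t-1)/q^2\le6$. Then*
$$T_2(\omega)=\gamma(P+Q),\qquad P=\mathbb E[B_1\otimes B_2],$$
*where $B_1,B_2$ are bounded random traceless Hermitian matrices and*
$$\mathbb EB_j^2\preceq r\Big(\frac qt\,T_1(\omega)+\frac{2t}{D}I\Big),\qquad\|\operatorname{col}Q\|\le3r^{3/2}.\tag{18}$$

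*Proof. Part 1.* For $k\le t$, choose disjoint sets $U_1,\dots,U_k$ of size $\lfloor t/k\rfloor$. By permutation invariance, $T_k(\omega)$ is a scalar at most $(2k)^k$ times the tensor of the form
$$\operatorname{tr}\big[\omega\,(Y_1^\circ)_{U_1}\cdots(Y_k^\circ)_{U_k}\big].$$
By convexity, it suffices to bound this tensor for a pure state $\psi$ in the range of $\Pi$. Each $\Pi_{U_j}$ fixes $\psi$ and commutes with all the factors. We can therefore factor the tensor using $V_j=J_{U_j}\Pi_{U_j}$, with the space of the copies as auxiliary space and with $\psi^*,\psi$ attached at the two ends. Each factor has norm at most $r+t/D\le2r$.

*Part 2: an unbiased measurement.* Let $W=ZZ^*$, where $Z$ is a $D\times r$ standard complex Gaussian matrix. Wick's formula and (15) give
$$N_q:=\mathbb EW^{\otimes q}=\prod_{j=1}^q(r+M_j).$$
On a set $U$ of $q$ copies, $N_q$ commutes with $\Pi_U$ and is positive definite on its range. Compressing
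$$\mathcal M(dW)=N_q^{-1/2}W^{\otimes q}N_q^{-1/2}\,\mathbb P(dW)$$
to that range defines a POVM.

Append one or two auxiliary registers $0,0'$. With $X_U'=\sum_{i\in U}\mathrm{SWAP}_{0'i}$,
$$N_{q+1}=(r+X_U)N_q,\qquad N_{q+2}=(r+X_U'+\mathrm{SWAP}_{00'})(r+X_U)N_q.$$
Pair the auxiliary registers with a traceless Hermitian $Y$. On the range of $\Pi_U$, this gives
$$\int\operatorname{tr}(YW)\,\mathcal M(dW)=Y_U,\qquad\int[\operatorname{tr}(YW)]^2\,\mathcal M(dW)=(Y_U)^2+(Y^2)_U+r\operatorname{tr}(Y^2)I.\tag{19}$$

*The two halves give similar outcomes.* Apply this measurement to two disjoint sets $U_1,U_2$ of $q$ copies in the state $\omega$. Call the outcomes $W_1,W_2$, and put $A_j=W_j^\circ$. By (19),
$$T_2(\omega)=\gamma\,\mathbb E[A_1\otimes A_2].$$
Let $\mu_2=\operatorname{tr}[\omega(Y^2)^{(1)}]$ and $\mu_{11}=\operatorname{tr}[\omega Y^{(1)}Y^{(2)}]$. Cauchy–Schwarz gives $|\mu_{11}|\le\mu_2$. The sum of $q$ one-copy marginals has norm at most $r$, so $q\mu_2\le r\operatorname{tr}Y^2$. Equation (19) now yields
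$$\mathbb E\big[\operatorname{tr}Y(A_1-A_2)\big]^2=2\big(2q\mu_2-q\mu_{11}+r\operatorname{tr}Y^2\big)\le8r\operatorname{tr}Y^2.\tag{20}$$

*The decomposition.* Define
$$B_1=\mathbb E[A_1\mid W_2],\qquad B_2=\mathbb E[A_2\mid W_1],\qquad Q=\mathbb E[(A_1-B_1)\otimes B_2].$$
Then $\mathbb E[A_1\otimes A_2]=\mathbb E[A_1\otimes B_2]=P+Q$.

Given the outcome on the other half, the conditional state on $U_j$ is still supported on $\Pi_{U_j}$. By (19), $B_j$ is the partial trace of $J_{U_j}$ against that state. It therefore satisfies (17). Since $\mathbb EB_j=(q/t)T_1(\omega)$, the first bound in (18) follows.

Put $\zeta_\alpha=\operatorname{tr}Y_\alpha(A_1-B_1)$. Conditional expectation minimizes squared error, so (20) gives $\mathbb E\zeta\zeta^{\mathsf T}\preceq8rI$. Also $Q_\alpha=\mathbb E[\zeta_\alpha B_2]$. For every unit vector $u$, Bessel's inequality then gives
$$\sum_\alpha\|Q_\alpha u\|^2\le8r\,\mathbb E\|B_2u\|^2\le8r^3.$$
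This proves the second bound. $\square$

## C THE DERIVATIVE BOUND FOR ADAPTIVE PROTOCOLS

We prove Proposition 5. Differentiating the tensor power gives
$$D^k\,\partial^k\varphi(0)=\tau_{[n]}(E\mathcal J),\qquad\mathcal J=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}J_{\{i_1\}}\cdots J_{\{i_k\}},\tag{21}$$
where $\tau_{[n]}$ is the normalized partial trace over the copies. We may assume $t\le n$, since replacing a larger $t$ by $n$ does not increase $y$.

### C.1 Large batches

Suppose $t\ge D^2$, so that $x=n/D^2$. Color the copies independently and uniformly with $k$ colors, and let $U_j$ be the $j$th color class. Then
$$\mathcal J=k^k\,\mathbb E[J_{U_1}\cdots J_{U_k}].$$
By (16), $(\tau|J_U|^k)^{1/k}\le C\sqrt{kn}$. For unit vectors $u,u'\in\mathbb C^D$, the trace Hölder inequality gives
$$|u^*\tau_{[n]}(E\mathcal J)u'|=D\,\big|\tau\big((u'u^*\otimes E)\mathcal J\big)\big|\le D\,(Ck^{3/2}\sqrt n)^k.$$
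This implies (9).

### C.2 Reduction to typical batches

Now suppose $t<D^2$. Merge consecutive rounds until they have used at least $t$ copies or the protocol stops. Each merged round is a POVM on $2t$ copies, some of which may be ignored. At most $m=\lceil n/t\rceil$ such rounds are needed. Adding ignored copies does not change $\varphi$, since its input matrix has trace one.

From now on, $t\le2D^2$ denotes the doubled batch size, and $n=mt$ denotes the padded total. We keep the original values of $x,y,\ell$. With $r$ as in Appendix B,
$$nD\le e^\ell,\qquad mr^3\le C\ell^3xD^3.\tag{22}$$
We will also use $y\ge x^{1/3}\ge1/D$.

The operator $\mathcal J$ commutes with permutations of the copies, and hence with $\bar\Pi=\Pi^{\otimes m}$. Its norm is at most $(2n)^k$. By Lemma 6, replacing $E$ in (21) by $\bar\Pi E\bar\Pi$ changes the result in norm by at most
$$(2n)^k\,\tau(I-\bar\Pi)\le(2n)^{k+1}e^{-32\ell^2}\le1.\tag{23}$$

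Run the protocol with every batch in the state $\Pi/\operatorname{tr}\Pi$. If round $i$ uses the POVM $E_i$ and produces outcome $o$, let
$$\omega_i=\frac{\Pi E_i(do)\Pi}{\operatorname{tr}(\Pi E_i(do))},$$
interpreted as a Radon–Nikodym derivative. This is a state supported on $\Pi$. Write $\mathbb E_{i-1}$ for expectation given the earlier outcomes. Then
$$\mathbb E_{i-1}\omega_i=\frac{\Pi}{\operatorname{tr}\Pi},\qquad\frac{\bar\Pi E\bar\Pi}{\operatorname{tr}\bar\Pi}=\mathbb E\big[\mathbf 1_{\rm accept}\,\omega_1\otimes\dots\otimes\omega_m\big].$$
Combining this with (23),
$$D^k\|\partial^k\varphi(0)\|\le1+\mathbb E\big\|\operatorname{tr}_{[n]}\big[(\omega_1\otimes\dots\otimes\omega_m)\mathcal J\big]\big\|.\tag{24}$$
Average each $\omega_i$ over permutations of its batch. This changes neither (24) nor the conditional means. Lemma 7 now applies to every $\omega_i$.

### C.3 Summing correlations over batches

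For a fixed set $\mathcal I\subseteq[m]$, put $S_j(\mathcal I)=\sum_{i\in\mathcal I}T_j(\omega_i)$.

**Lemma 8** (Accumulated correlations). *For $1\le j\le k$,*
$$\big(\mathbb E\|S_j(\mathcal I)\|_{\mathrm h}^k\big)^{1/k}\le(C\ell^2yD)^j.$$

*Proof.* We use the matrix Freedman inequality (Tropp, 2011). Let $\Delta_i$ be martingale differences of size $d_1\times d_2$ with $\|\Delta_i\|\le b$. Suppose both $\sum_i\mathbb E_{i-1}\Delta_i\Delta_i^*$ and $\sum_i\mathbb E_{i-1}\Delta_i^*\Delta_i$ have norm at most $V$. Then
$$\mathbb P\Big\{\Big\|\sum_i\Delta_i\Big\|\ge u\Big\}\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{V+bu/3}\Big).$$
When $d_1,d_2\le D^3$, integrating this tail gives
$$\Big(\mathbb E\Big\|\sum_i\Delta_i\Big\|^k\Big)^{1/k}\le C\big(\sqrt{V\ell}+b\ell\big).\tag{25}$$
Put $v=mrt/D$. Since $t\le r^2$, equation (22) implies
$$r\le m^{1/3}r\le C\ell yD,\qquad v\le C\ell^3y^2D^2,\qquad\sqrt{Dmr^3}\le C\ell^{3/2}y^2D^2.\tag{26}$$

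*One derivative.* The state $\Pi/\operatorname{tr}\Pi$ is invariant under applying the same unitary to every copy. Its one-copy marginals are therefore $I/D$, and $\mathbb E_{i-1}T_1(\omega_i)=0$. By (17), we may use (25) with $b=r$ and $V=2v$. Equation (26) gives the bound $C\ell^2yD$.

*Two derivatives.* Let $P_i,Q_i$ be the tensors from Lemma 7 for $\omega_i$. With all sums over $\mathcal I$,
$$S_2=\gamma\sum_iP_i-\gamma\sum_i\mathbb E_{i-1}P_i+\gamma\sum_i(Q_i-\mathbb E_{i-1}Q_i)+|\mathcal I|\,T_2\Big(\frac{\Pi}{\operatorname{tr}\Pi}\Big).$$
Property (H2) and (18) give
$$\Big\|\sum_iP_i\Big\|_{\mathrm h}\le r\|S_1\|+2v,\qquad\Big\|\sum_i\mathbb E_{i-1}P_i\Big\|_{\mathrm h}\le2v.$$

For the third sum, apply (25) to the columns, with $b=6r^{3/2}$ and $V=36mr^3$. By (H3), the Haagerup norm of this sum has $L^k$ norm at most $C\ell\sqrt{Dmr^3}$.

For the last term, $T_2$ vanishes at the maximally mixed state, and $\Pi/\operatorname{tr}\Pi$ differs from that state by $2\tau(I-\Pi)$ in trace norm. Expanding in the $D^4$ tensor products of matrix units bounds the term by $CmD^4t^2\tau(I-\Pi)\le C$.

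Together with (26) and the case $j=1$, these estimates give $(C\ell^2yD)^2$.

*Three or more derivatives.* For $j\ge3$, Lemma 7 and (26) give
$$\|S_j\|_{\mathrm h}\le m(4jr)^j\le(4j\,m^{1/3}r)^j\le(C\ell^2yD)^j.\qquad\square$$

### C.4 Assembling the derivative

Group the terms of $\mathcal J$ according to which positions use the same batch. This gives a partition of $[k]$, say into $p$ sets of sizes $k_1,\dots,k_p$. Its contribution to the matrix in (24) is
$$\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\operatorname{mult}\big(T_{k_1}(\omega_{i_1})\otimes\dots\otimes T_{k_p}(\omega_{i_p})\big),$$
where each tensor occupies the positions of its set.

Color the batches uniformly with $p$ colors, independently of one another and of the outcomes. If $\mathcal I_1,\dots,\mathcal I_p$ are the color classes, the contribution equals
$$p^p\,\mathbb E_{\rm colors}\operatorname{mult}\big(S_{k_1}(\mathcal I_1)\otimes\dots\otimes S_{k_p}(\mathcal I_p)\big).$$
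Property (H1), Hölder's inequality, and Lemma 8 bound its expected norm by $p^p(C\ell^2yD)^k$. This step needs no independence between the sums.

There are at most $k^k$ partitions. Hence (24) gives
$$D^k\|\partial^k\varphi(0)\|\le1+k^{2k}(C\ell^2yD)^k\le(C\ell^4yD)^k,$$
using $k\le\ell$ and $yD\ge1$. This proves Proposition 5. $\square$
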